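# THE MEMORY COST OF SEQUENTIAL FIXED-WIDTH CONFIDENCE INTERVALS UNDER COVARIATE-DEPENDENT RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine, up to logarithmic factors, the memory needed to compute an efficient confidence interval of half-width $\varepsilon$ for a survival probability from a right-censored stream. Lifetimes are grouped into finitely many periods. The hazards and the censoring law are bounded away from degeneracy and depend on one covariate, with Hölder exponents $s_1,s_2\in(0,1]$ and $s_1+s_2>1/2$. Put
$$\kappa=\frac{(1-2s_1)_+ +(1-2s_2)_+}{s_1+s_2}.$$
A one-pass procedure that has coverage bounded away above $1/2$ and expected sample size $O(\varepsilon^{-2})$, uniformly over the model, needs at least a constant times $\varepsilon^{-\kappa}/\log^3(1/\varepsilon)$ bits. A multilevel Kaplan–Meier procedure with $O(\varepsilon^{-\kappa}\log^9(1/\varepsilon))$ bits is uniformly consistent and Chow–Robbins efficient. In this model, therefore, polylogarithmic memory is compatible with uniform efficiency exactly when both exponents are at least $1/2$.

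**MSC (2020):** 62L12; 62N02; 62G20; 68W27.

**Key words:** sequential estimation, fixed-width confidence intervals, right-censoring, memory lower bounds, Kaplan–Meier estimator, data streams.

## 1. Introduction

A fixed-width procedure is efficient in the sense of Chow and Robbins [5] if it uses asymptotically as many observations as one would take with the variance known. Boltaeva [4] seeks this property for a parametric model on a censored stream, using a constant number of registers. In that setting the unknown censoring law matters only through the Fisher information, which is easy to track. The open problems of [4] ask for regression and nonparametric versions.

We show that small memory and uniform efficiency can be incompatible in such versions. One covariate that affects both failure and censoring is enough. The variance remains cheap to estimate, but the centre of the interval can require a number of bits polynomial in $1/\varepsilon$.

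**Related work.** With a single period, our problem is that of estimating a mean from data missing at random. Without a memory constraint, its threshold for the root-$n$ rate is $s_1+s_2=1/2$ [16, 17]. Our hard distributions adapt the bump construction of [17]. Streaming methods for survival data include [12, 22, 23]. Memory lower bounds are known for estimating a whole regression function [15] and a high-dimensional Gaussian mean [21], whereas our target is one number.

The closest lower bound we know concerns testing uniformity on $k$ points at distance $\alpha$, with $m$ bits and $n$ observations [6]. It reads $mn\gtrsim k/\alpha^2$, with an improvement in part of the range $n<k$. Our problem has $n\ge k$, and a bound of that form would give only the exponent $\kappa/2$ when $s_1=s_2$. When $s_1\ne s_2$, a procedure may be able to detect the rougher perturbation, so comparison with one unperturbed law does not suffice.

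Our contributions are: **(i)** an inequality limiting what a small memory retains about pairs of observations (Lemma 2); **(ii)** two trade-offs between memory and worst-case expected sample size, for all finite exponents with $s_1+s_2>1/2$ (Theorem 1); **(iii)** for $0<s_1,s_2\le1$ and $s_1+s_2>1/2$, an efficient procedure whose memory matches the lower bound up to logarithms (Theorem 2 and Corollary 1). Coverage and efficiency are understood uniformly over the model.

Section 2 describes the model. Section 3 studies an auxiliary experiment, from which Section 4 derives the lower bound. Section 5 gives the procedure, Section 6 gives examples, and Section 7 discusses scope. Standard estimates are proved in the Appendix.

## 2. Model, procedures, and assumptions

**Censoring model.** Fix $K\ge1$. A subject has a covariate $W\in[0,1]$, a lifetime $X\in\{1,\dots,K+1\}$ and a censoring time $C\in\{0,\dots,K\}$, with $X$ and $C$ independent given $W$. We observe i.i.d. copies $Z_1,Z_2,\dots$ of
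$$Z=(W,Y,\delta),\qquad Y=\min(X,C),\quad \delta=\mathbf 1\{X\le C\}.$$
The target is $\theta=P(X>K)$. For $1\le t\le K$ let
$$h_t(w)=P(X=t\mid X\ge t,W=w),\qquad g_t(w)=P(C\ge t\mid W=w).$$

### Regularity conditions

Fix $\eta\in(0,1/4]$. A function has *smoothness* $s>0$ if its derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$ and constant $1$. Smoothness $0$ imposes no restriction.

**Assumption 1 (positivity).** The density of $W$ lies in $[\eta,1/\eta]$, each $h_t$ lies in $[\eta,1-\eta]$, and $g_K\ge\eta$.

**Assumption 2 (smoothness).** Each $h_t$ has smoothness $s_1$, each $g_t$ has smoothness $s_2$, and $\bar s:=s_1+s_2>1/2$.

Let $\mathcal P$ be the set of these laws, and put $s_\wedge=\min(s_1,s_2)$ and $s_\vee=\max(s_1,s_2)$. Then
$$\kappa=\max\{0,\ 1-2s_\wedge,\ 2-2\bar s\}/\bar s. \tag{1}$$
Constants $c>0$, and those implicit in $\lesssim$, depend only on $K,\eta,s_1,s_2$ and the confidence level.

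**The optimal sample size.** For a law $p$ of $(Y,\delta)$, regarded as a vector, write $y_t=p(Y\ge t)$ and $d_t=p(Y=t,\delta=1)$. The Kaplan–Meier functional [10] is
$$\Psi(p)=\prod_{t=1}^K(1-d_t/y_t),\qquad 0/0:=0 .$$
If $p(w)$ is the law of $(Y,\delta)$ given $W=w$, then $\theta=\mathbb E\Psi(p(W))$ and $y_K(p(w))\ge\eta^K$. With $e_Z$ the point mass at $(Y,\delta)$, the nonparametric efficient influence function [20, Ch. 25] is
$$\phi(Z)=\Psi(p(W))-\theta+\langle\nabla\Psi(p(W)),\,e_Z-p(W)\rangle .$$
By Greenwood's formula its variance is
$$\sigma^2=\operatorname{Var}\Psi(p(W))+\mathbb E\Big[\Big(\Psi^2\sum_{t}\frac{d_t}{y_t(y_t-d_t)}\Big)(p(W))\Big]. \tag{2}$$
On $\mathcal P$ this lies in a known compact interval $[\underline\sigma^2,\bar\sigma^2]\subset(0,\infty)$. For a confidence level $\gamma$, put $a=\Phi^{-1}((1+\gamma)/2)$ and $n_\varepsilon=a^2\sigma^2/\varepsilon^2$.

**Procedures.** An *$m$-bit procedure*, $m\ge1$, has a random seed $\omega$ independent of the data, a fixed initial state, and states
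$$S_i=u_i(S_{i-1},Z_i,\omega)$$
in a set of size $2^m$. The decision to stop at time $i$ is a function of $(i,S_i,\omega)$. At the stopping time $N$ the procedure reports $[T-\varepsilon,T+\varepsilon]$, where $T$ is a function of $(N,S_N,\omega)$. All maps are arbitrary measurable functions and may depend on $\varepsilon$ and $\mathcal P$. The clock, the seed and computation within a step are thus free.

A family of procedures is *uniformly consistent and efficient* if, as $\varepsilon\to0$,
$$\sup_{P\in\mathcal P}\big|P\{|T-\theta|\le\varepsilon\}-\gamma\big|\to0,\qquad \sup_{P\in\mathcal P}\mathbb E_P|N/n_\varepsilon-1|\to0. \tag{3}$$

## 3. What a small memory retains about pairs

**The two-coin experiment.** Let $2\le k\le n$ be powers of two and let $\mu,\nu\in[-1,1]^k$. Under $\mathbb Q_{\mu,\nu}$ the observations are i.i.d. Each has a uniformly distributed *label*, consisting of a cell $j\in\{1,\dots,k\}$ and a type in $\{1,2\}$, and a sign $\xi=\pm1$. Given the label, the sign has mean $\mu_j$ for type 1 and $\nu_j$ for type 2.

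An *$m$-bit test* reads $n$ such observations and returns $D\in\{0,1\}$. It suffices to prove the bounds of this section for deterministic tests, since one can then average over the seed.

For an interval $I$ of observation indices and a state $s$, let $S(I,s)$ be the state reached at the end of $I$ if the test is put in state $s$ just before $I$. This is a function of the observations in $I$. Write
$$\Pi_{I,s}U=\mathbb E[U\mid S(I,s)].$$
We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. Products of vectors are coordinatewise. The earlier and later halves of a dyadic interval $H\subset\{1,\dots,n\}$ are $H^-$ and $H^+$.

**Lemma 1 (one interval).** (a) Suppose $\mathbb Ee^{\langle\lambda,V\rangle}\le e^{\tau|\lambda|^2/2}$ for all $\lambda$, and $S$ takes at most $2^m$ values. Then $\mathbb E|\mathbb E[V\mid S]|^2\le2\tau m$.

(b) Let $|I|=b$, and let $V\in\mathbb R^k$ be a function of the observations in $I$, of one of two forms:

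- $V_j=\sum_{i\in I:\,j_i=j}\epsilon_i$, where, given the labels, the $\epsilon_i$ are independent, centred and bounded by 2;
- $V=O_I-\mathbb EO_I$, where $O_I$ is the indicator vector of the cells with no type-2 observation in $I$.

Then, for every state $s$ and unit vector $\lambda$,
$$\mathbb E|\Pi_{I,s}V|^2\lesssim m(b/k+\log k),\qquad \mathbb E\langle\lambda,V\rangle^2\lesssim b/k .$$

Part (a) is well known; compare [2, 18]. Both parts are proved in the Appendix.

**Lemma 2 (pairs at one time scale).** Fix $\mathbb Q_{\mu,\nu}$, a dyadic interval $I$, and a power of two $b$ with $2\le b\le|I|$. For each dyadic $H\subset I$ of length $b$, let $U_H$ and $V_H$ be vector functions of the observations in $H^-$ and $H^+$ respectively, with $\mathbb EV_H=0$. Suppose that, for all states $s$ and unit vectors $\lambda$,
$$\mathbb E|\Pi_{H^-,s}U_H|^2\le A,\qquad \mathbb E\langle\lambda,\Pi_{H^+,s}V_H\rangle^2\le B .$$
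Then, for every state $s$,
$$\Big\|\Pi_{I,s}\sum_H\langle U_H,V_H\rangle\Big\|^2\le AB\,|I|/b .$$

**Proof.** Run the test from $s$, and let $\mathcal G$ be generated by its states at the ends of all the half-intervals. Prescribing these states places a separate constraint on each half-interval. Given $\mathcal G$, the half-intervals are therefore independent, and each is conditioned only on its own transition. Hence
$$\mathbb E[\langle U_H,V_H\rangle\mid\mathcal G]=\langle\Pi_{H^-,s'}U_H,\ \Pi_{H^+,s''}V_H\rangle,$$
where $s'$ and $s''$ are the states on entering $H^-$ and $H^+$.

Condition on all observations before $H^+$. The first vector is then fixed, and the second is centred with variance at most $B$ in every direction. So these inner products are martingale differences with second moments at most $AB$. There are $|I|/b$ of them. Since $S(I,s)$ is $\mathcal G$-measurable, Jensen's inequality completes the proof. $\square$

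The earlier half enters through a trace and the later half through an operator norm, so the memory size appears only once in $AB$. Assigning each pair to the smallest dyadic interval containing it is familiar from the information-transfer method [13].

### Two weak perturbations

For $0\le u\le1/2$, let $\pi_u$ be the law under which $(x_j,y_j)$, $j\le k$, are i.i.d. with density $(1+uxy)/4$ on $[-1,1]^2$.

**Proposition 1.** Let $\alpha,\beta\in(0,1/2]$. For an $m$-bit test put $f(u)=\int\mathbb Q_{\alpha x,\beta y}(D=1)\,d\pi_u(x,y)$. Then
$$|f(1/2)-f(0)|\lesssim\alpha\beta\sqrt m\,\frac nk\,\log^{3/2}n .$$

**Proof.** We use a bounded analogue of Price's Gaussian interpolation formula [14]. The function $G(x,y)=\mathbb Q_{\alpha x,\beta y}(D=1)$ is a polynomial. Differentiate the product density in $u$, and apply $\int_{-1}^1xg(x)\,dx=\int_{-1}^1\frac{1-x^2}2g'(x)\,dx$ in both $x_j$ and $y_j$. This gives
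$$f'(u)=\int\sum_j\tau_j\,\partial_{x_j}\partial_{y_j}G\;d\pi_u,\qquad \tau_j=\frac{(1-x_j^2)(1-y_j^2)}{4(1+ux_jy_j)}\in[0,\tfrac12].$$

Fix $(x,y)$. Let $\Xi^1_I\in\mathbb R^k$ have as its $j$th coordinate the sum of $\xi_i/(1+\alpha x_j\xi_i)$ over the type-1 observations of $I$ in cell $j$. Define $\Xi^2_I$ in the same way with type 2 and $\beta y_j$. These vectors, and their products with $\tau$, have the first form in Lemma 1(b).

Let $I=\{1,\dots,n\}$. Differentiating the likelihood gives
$$\sum_j\tau_j\,\partial_{x_j}\partial_{y_j}G=\alpha\beta\,\mathbb E\big[D\,\langle\tau\Xi^1_I,\Xi^2_I\rangle\big].$$
No observation has both types, so
$$\langle\tau\Xi^1_I,\Xi^2_I\rangle=\sum_{H\text{ dyadic},\ |H|\ge2}\Big(\langle\tau\Xi^1_{H^-},\Xi^2_{H^+}\rangle+\langle\tau\Xi^2_{H^-},\Xi^1_{H^+}\rangle\Big).$$
By Lemmas 1 and 2, the terms with $|H|=b$, conditioned on the final state, have squared norm
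$$\lesssim\frac nb\cdot m\Big(\frac bk+\log k\Big)\cdot\frac bk\lesssim m\Big(\frac nk\Big)^2\log n .$$
There are $\log_2n$ values of $b$, and $D$ is a function of the final state. The stated bound therefore holds for $|f'(u)|$. Integrate over $u$. $\square$

### One weak and one strong perturbation

Proposition 1 loses strength when single coordinates of the larger perturbation can be learned. The next bound holds even when every type-2 observation reveals its coordinate. That case resembles a noisy streaming version of the hidden matching problem [8].

**Proposition 2.** Let $0<\alpha\le1/(28\sqrt k)$ and $0\le\beta\le1$, and let $v$ be uniform on $\{\pm1\}^k$. Every $m$-bit test satisfies
$$\Big|\mathbb E_v\big[\mathbb Q_{\alpha v,\beta v}(D=1)-\mathbb Q_{0,\beta v}(D=1)\big]\Big|\lesssim\alpha\sqrt{\frac{mn}k}\,\log^{3/2}n+\frac1n .$$

**Proof.** A randomized test can flip type-2 signs itself, so we may take $\beta=1$ and then fix the seed. Norms and projections refer to $\mathbb Q_{0,v}$. Let $\Xi_I$ be the vector of cellwise sums of the type-1 signs in $I$, and put $X_I=\langle v,\Xi_I\rangle$.

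Steps 1 and 2 show that, for some $m'$ with $1\le m'\lesssim m\log^3n$, all but a fraction $1/n$ of the vectors $v$ satisfy
$$\|\Pi_{I,s}X_I\|^2\le\min(|I|,m')\quad\text{for all dyadic }I\text{ with }|I|\le k\text{ and all }s. \tag{4}$$
The bound $|I|$ is immediate, since $\|X_I\|^2\le|I|$.

*Step 1 (cells revealed during the interval).* Put $q=1-1/(2k)$, $F_I=O_I\Xi_I$ and $\tilde O_I=O_I-\mathbb EO_I$. Each coordinate of $\mathbb EO_I$ equals $q^{|I|}$. Define $X_I^*=q^{1-|I|}\langle v,F_I\rangle$. Since $F_H=F_{H^-}O_{H^+}+O_{H^-}F_{H^+}$,
$$X_H^*=X_{H^-}^*+X_{H^+}^*+q^{1-|H|}\Big(\langle vF_{H^-},\tilde O_{H^+}\rangle+\langle\tilde O_{H^-},vF_{H^+}\rangle\Big).$$
For a singleton, $X^*=X$. Thus $X_I^*-X_I$ is the sum of the last term over all dyadic $H\subset I$ with $|H|\ge2$.

For $|H|\le k$ we have $q^{1-|H|}\le2$, and Lemma 1(b) applies to both $vF$ and $\tilde O$. Using Lemma 2 at each of at most $\log_2k$ scales gives, for every $v$ and $s$,
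$$\|\Pi_{I,s}(X_I^*-X_I)\|\lesssim\sqrt m\,\log^{3/2}k. \tag{5}$$

*Step 2 (cells not revealed).* Let $\mathcal W$ consist of the labels and the type-2 signs in $I$. Put $d=2+3\log k$, and let $E$ be the event that no cell has more than $d$ observations in $I$. By (13) in the Appendix, $P(E^c)\le k^{-2}$. Define
$$\Gamma_{s,\mathcal W}=\mathbb E[\bar F\bar F^\top\mid\mathcal W],\qquad \bar F=\mathbb E[F_I\mid\mathcal W,S(I,s)].$$
Given $\mathcal W$, the type-1 signs are independent and fair, so $\Gamma_{s,\mathcal W}$ depends on $v$ only through $\mathcal W$. On $E$ its operator norm is at most $d$, and its trace is at most $2dm$ by Lemma 1(a). Since $|\langle v,F_I\rangle|\le k$,
$$\|\Pi_{I,s}\langle v,F_I\rangle\|^2\le R(I,s,v)+1,\qquad R(I,s,v):=\mathbb E_{\mathbb Q_{0,v}}\big[\mathbf 1_E\,v^\top\Gamma_{s,\mathcal W}\,v\big].$$

Now let $v$ be random. The matrix $\Gamma=\Gamma_{s,\mathcal W}$ is supported on the cells with no type-2 observation in $I$. Given $\mathcal W$, the $v_j$ in those cells are independent fair signs. With $g$ an independent standard Gaussian vector, on $E$ we have
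$$\mathbb E\big[e^{v^\top\Gamma v/(4d)}\mid\mathcal W\big]=\mathbb E\big[e^{\langle\Gamma^{1/2}g,v\rangle/\sqrt{2d}}\mid\mathcal W\big]\le\det\Big(\mathrm{Id}-\frac\Gamma{2d}\Big)^{-1/2}\le e^{\operatorname{tr}\Gamma/(2d)}\le e^m .$$
Jensen's inequality gives $\mathbb E_ve^{R(I,s,v)/(4d)}\le e^m$. There are at most $2n\cdot2^m$ pairs $(I,s)$. By Markov's inequality and a union bound, with probability at least $1-1/n$ all of them satisfy $R\le4d(2m+\log(2n^2))$. Together with (5), this proves (4).

*Step 3 (from the score to the likelihood ratio).* Fix $v$ satisfying (4). The likelihood ratio of $\mathbb Q_{\alpha v,v}$ to $\mathbb Q_{0,v}$ on $I$ is $L_I=\prod_{i\in I}(1+\alpha X_{\{i\}})$. Repeated halving gives
$$L_I-1=\alpha X_I+\sum_{H\subset I\text{ dyadic},\ |H|\ge2}(L_{H^-}-1)(L_{H^+}-1).$$
Let $\chi_b$ be the maximum of $\|\Pi_{I,s}(L_I-1)\|$ over dyadic $I$ of length $b$ and all $s$. By (4) and Lemma 2 in dimension one, for $b\le k$,
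$$\chi_b\le\alpha\sqrt{b\wedge m'}+\sum_{b'=2,4,\dots,b}\sqrt{b/b'}\;\chi_{b'/2}^2 .$$
We claim that $\chi_b\le2\alpha\sqrt{b\wedge m'}$. This holds for $b=1$. If it holds at all smaller lengths, then summing two geometric series bounds the last sum by
$$4\alpha^2\sqrt b\sum_{b'\le b}\frac{b'\wedge m'}{\sqrt{b'}}\le28\alpha^2\sqrt b\,\sqrt{b\wedge m'}\le\alpha\sqrt{b\wedge m'} .$$
The claim follows by induction.

Under either law the states $S_0,S_k,S_{2k},\dots,S_n$ form a Markov chain. From every state, the two transition laws have $\chi^2$-divergence at most $\chi_k^2\le4\alpha^2m'$. By the chain rule, the Kullback–Leibler divergence between the laws of $S_n$ is at most $4\alpha^2m'n/k$. Apply Pinsker's inequality and average over $v$. $\square$

## 4. The lower bound

**Theorem 1 (memory and expected sample size).** Let $s_1,s_2\ge0$ with $\bar s>1/2$, let $\gamma_0>1/2$, and let $\varepsilon$ be small enough. Suppose that an $m$-bit procedure has coverage at least $\gamma_0$ and $\mathbb E_PN\le\bar n$ for every $P\in\mathcal P$, where $\bar n\ge\varepsilon^{-2}$. Then
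$$m\,\bar n^2\log^3\bar n\gtrsim\varepsilon^{-2-2/\bar s}. \tag{6}$$
If $s_\vee\ge1/2$, then also
$$m\,\bar n\log^3\bar n\gtrsim\varepsilon^{-(1+2s_\vee)/\bar s}. \tag{7}$$
In particular, $\bar n=O(\varepsilon^{-2})$ implies $m=\Omega(\varepsilon^{-\kappa}/\log^3(1/\varepsilon))$.

**Proof.** *Step 1 (the submodel).* Fix a nonzero smooth $\varphi$ with compact support in $(0,1)$, $|\varphi|\le1$ and $\int\varphi=0$. Let $\alpha=c_0k^{-s_1}$ and $\beta=c_0k^{-s_2}$. For $|\mu_j|\le\alpha$ and $|\nu_j|\le\beta$, define on the $j$th of $k$ equal subintervals of $[0,1]$
$$\zeta_1(w)=\tfrac12\mu_j\varphi(kw-j+1),\qquad \zeta_2(w)=\tfrac12\nu_j\varphi(kw-j+1).$$
Let $P_{\mu,\nu}$ have $W$ uniform, $C\in\{0,K\}$, and
$$g_t=\frac{1+\zeta_2}2,\qquad h_1=\frac12\Big(1-\frac{\zeta_1}{1+\zeta_2}\Big),\qquad h_t=\frac12\quad(t\ge2).$$
For each fixed $r$, the $r$th derivatives of $h_1-\frac12$ and $g_t-\frac12$ are $O(\alpha k^r)$ and $O(\beta k^r)$. Hence $P_{\mu,\nu}\in\mathcal P$ if $c_0\le1/28$ is a small enough constant. Since $\int\zeta_1=0$,
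$$\theta=2^{-K}-\frac1k\sum_j\mu_j\nu_j\varrho(\nu_j),\qquad \varrho(z)=2^{-K-2}\int\frac{\varphi^2}{1+z\varphi/2}\asymp1. \tag{8}$$

*Step 2 (simulation).* Let $(\psi_1,\psi_2)$ equal $(0,-1)$ on $\{Y=0\}$, $(-1,1)$ on $\{Y=1,\delta=1\}$, and $(1,1)$ otherwise. Both functions are centred given $W$ under $P_{0,0}$. The density of $Z$ under $P_{\mu,\nu}$ with respect to $P_{0,0}$ is exactly $1+\zeta_1\psi_1+\zeta_2\psi_2$.

Given a two-coin observation with cell $j$, type $l$ and sign $\xi$, draw $W$ uniformly in the $j$th subinterval. Then draw $(Y,\delta)$ with density $1+\xi\varphi(kW-j+1)\psi_l$ relative to its law under $P_{0,0}$. This turns $\mathbb Q_{\mu,\nu}$ into $P_{\mu,\nu}$ and uses no memory.

Put $\iota=(2\gamma_0-1)/4$, and let $n$ be the least power of two with $n\ge\bar n/\iota$. Run the procedure on the simulated data and return
$$D=\mathbf 1\{N\le n,\ T<2^{-K}-2\varepsilon\}.$$
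With two absorbing states added, this is an $(m+1)$-bit test. Coverage and Markov's inequality give
$$P(D=1)\le1-\gamma_0\ \text{ if }\theta\ge2^{-K}-\varepsilon,\qquad P(D=1)\ge\gamma_0-\iota\ \text{ if }\theta\le2^{-K}-4\varepsilon. \tag{9}$$
The two bounds differ by $3\iota$.

*Step 3 (choice of scale).* Let $k$ be the largest power of two with $k^{-\bar s}\ge c_1\varepsilon$, where $c_1\ge1$ is a large constant. Then $k\asymp\varepsilon^{-1/\bar s}$, $2\le k\le n$, and $\alpha\beta\asymp\varepsilon$.

Take $(\mu,\nu)=(\alpha x,\beta y)$. By (8), the mean of $\theta-2^{-K}$ is zero under $\pi_0$. Under $\pi_{1/2}$ it is at most $-c\alpha\beta$, which is at most $-5\varepsilon$ for large $c_1$. Under both priors the variance is $O(\varepsilon^2/k)$. Chebyshev's inequality and (9) give $f(1/2)-f(0)\ge2\iota$ for small $\varepsilon$. Proposition 1 now yields (6).

Next suppose $s_1=s_\vee\ge1/2$, so that $\alpha\le1/(28\sqrt k)$. For every $v\in\{\pm1\}^k$, (8) gives $\theta=2^{-K}$ at $(0,\beta v)$ and, for large $c_1$, $\theta\le2^{-K}-4\varepsilon$ at $(\alpha v,\beta v)$. Proposition 2 and (9) yield $mn\log^3n\gtrsim k/\alpha^2$, which is (7). If $s_2=s_\vee$, compare $(\alpha v,0)$ with $(\alpha v,\beta v)$ and exchange the two types.

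Finally, let $\bar n=O(\varepsilon^{-2})$. Then (6) gives the memory exponent $(2-2\bar s)/\bar s$, which equals $\kappa$ when $s_\vee\le1/2$. Inequality (7) gives $(1-2s_\wedge)/\bar s$, which equals $\kappa$ when $s_\wedge\le1/2\le s_\vee$. In the remaining case $\kappa=0$. $\square$

**Remark 1 (continuous lifetimes).** Replace $X$ by $X-U/2$ and $C$ by $C+U'/2$, where $U,U'$ are independent and uniform on $(0,1)$. This preserves $\delta$ and $\theta$, and the new observation can be simulated from the old one. Theorem 1 therefore holds in every continuous-time model containing these versions of the laws $P_{\mu,\nu}$.

## 5. A procedure attaining the bound

In this section $0<s_1,s_2\le1$. For an interval $J\subset[0,1]$, let $p_J$ be the law of $(Y,\delta)$ given $W\in J$. Summing over $k$ equal cells, put
$$\theta_k=\sum_JP(W\in J)\Psi(p_J).$$

**Lemma 3 (stratification bias).** $|\theta_k-\theta|\lesssim k^{-\bar s}$.

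**Proof.** Fix $J$, and let $\mathbb E_t$ denote expectation given $W\in J$ and $X\ge t$. Then
$$P(X>K\mid W\in J)=\prod_t(1-\mathbb E_th_t),\qquad \Psi(p_J)=\prod_t\Big(1-\frac{\mathbb E_t[g_th_t]}{\mathbb E_tg_t}\Big).$$
The factors lie in $[0,1]$, and corresponding factors differ by $|\operatorname{Cov}_t(g_t,h_t)|/\mathbb E_tg_t\le k^{-\bar s}/\eta$. $\square$

The function $\Psi$ has bounded second derivatives on the convex set $\mathcal D$ of laws with $y_K\ge\eta^K/2$. The following facts are proved in the Appendix.

**Lemma 4 (one stratum).** Let $\hat p$ be the empirical law of $r\ge1$ draws from a law $p$ with $y_K\ge\eta^K$. Then
$$|\mathbb E\Psi(\hat p)-\Psi(p)|\le e^{-cr},\qquad P(\hat p\notin\mathcal D)\le e^{-cr},\qquad \mathbb E|\hat p-p|^4\lesssim r^{-2}.$$

**The procedure.** We correct a coarse stratified Kaplan–Meier estimator [11] by multilevel differences, in the manner of [3, 9]. At each level only a few strata are monitored at a time. The sample size is set from a pilot, as in [19].

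Let $\Lambda=\log(1/\varepsilon)$. Let $M$ and $k_*$ be the least powers of two with
$$M\ge\Lambda^7\varepsilon^{-\kappa},\qquad k_*\ge(\Lambda/\varepsilon)^{1/\bar s}.$$
Since $\kappa<1/\bar s<2$, we have $M<k_*$ for small $\varepsilon$, and $k_*\Lambda^2=o(\varepsilon^{-2})$.

For a stretch of observations, let $r_J$ be the number falling in $J$, and let $\hat p_J$ be the empirical law of their pairs $(Y,\delta)$. Put $\mathcal K(J)=r_J\Psi(\hat p_J)$, with value $0$ if $r_J=0$. This is computable from $2K+1$ counters.

1. *Pilot.* Use $\lceil1/\varepsilon\rceil$ observations and $\lceil\Lambda\rceil$ equal cells. Insert the cell frequencies and empirical laws into (2), and clip the result to $[\underline\sigma^2,\bar\sigma^2]$. Call it $V$, with $V=\bar\sigma^2$ if it is undefined. Take $n=\lceil a^2V/\varepsilon^2\rceil$ further observations, and run steps 2 and 3 on them simultaneously.

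2. *Coarse estimate.* Compute $\hat\theta_M=n^{-1}\sum_J\mathcal K(J)$ over $M$ equal cells.

3. *Corrections.* For each $k=M,2M,\dots,k_*/2$, use $\lfloor n/b_k\rfloor$ consecutive windows of length
$$b_k=\min\{n,\ \lceil\Lambda^2k^{1+2s_\wedge}\rceil\}.$$
Before each window, choose independently a uniformly random set $\mathcal J$ of $M$ of the $k$ equal cells. With $J',J''$ the halves of $J$, compute from that window
$$\frac k{Mb_k}\sum_{J\in\mathcal J}G_J,\qquad G_J=\mathcal K(J')+\mathcal K(J'')-\mathcal K(J). \tag{10}$$
Let $\hat\Delta_k$ be the average of (10) over the windows.

4. Stop, and report the centre $T=\hat\theta_M+\sum_k\hat\Delta_k$.

**Theorem 2 (consistency and efficiency).** Let $0<s_1,s_2\le1$, $\bar s>1/2$ and $\gamma\in(0,1)$. The procedure satisfies (3) and can be run with $O(\varepsilon^{-\kappa}\Lambda^9)$ bits.

**Proof.** *Memory.* There are $O(\Lambda)$ levels. Each stores $O(M)$ counters and cell indices of $O(\Lambda)$ bits, and one running sum. Round each value of (10) to a multiple of $\varepsilon^2$. The running sums then take $O(\Lambda)$ bits, and $T$ changes by $o(\varepsilon)$.

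*Sample size.* By Hoeffding's inequality and a union bound, the pilot cell frequencies converge in $\ell^1$, and the empirical laws converge uniformly over cells. Both convergences hold in probability, uniformly over $\mathcal P$. Also,
$$|p(w)-p(w')|\lesssim|w-w'|^{s_\wedge}. \tag{11}$$
Thus $V-\sigma^2\to0$ uniformly in probability. Since $V$ is bounded, the second part of (3) follows.

From now on condition on the pilot, so that $n\asymp\varepsilon^{-2}$ is fixed. Every cell in use has expected count $\gtrsim\Lambda^2$. Hence $\mathbb Ee^{-cr_J}$ is smaller than every power of $\varepsilon$, and we call such terms *negligible*.

*Coarse estimate.* Write
$$\mathcal K(J)=\sum_{i:\,W_i\in J}\big[\Psi(p_J)+\langle\nabla\Psi(p_J),e_{Z_i}-p_J\rangle\big]+R_J .$$
Given the counts, the $R_J$ are independent. By Taylor's formula and Lemma 4, their conditional means are $O(r_Je^{-cr_J})$ and their conditional second moments are $O(1)$. Up to a negligible term, $\|n^{-1}\sum_JR_J\|\lesssim\sqrt M/n=o(\varepsilon)$.

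The bracket minus $\theta_M$ is centred, and by (11) it differs uniformly by $o(1)$ from $\phi(Z_i)$. Consequently
$$\Big\|\hat\theta_M-\theta_M-\frac1n\sum_i\phi(Z_i)\Big\|=o(\varepsilon). \tag{12}$$

*Corrections.* Fix a level $k$ and a window, and put $r=b_k/k$ and $\rho=k^{-s_\wedge}$. For $p,p'\in\mathcal D$ and $\lambda\in[0,1]$,
$$|\lambda\Psi(p)+(1-\lambda)\Psi(p')-\Psi(\lambda p+(1-\lambda)p')|\lesssim|p-p'|^2 .$$
Let $\Delta_J$ be the expression inside the absolute value on the left, with $p=p_{J'}$, $p'=p_{J''}$ and $\lambda=P(W\in J'\mid W\in J)$. Then
$$|\Delta_J|\lesssim\rho^2,\qquad \sum_JP(W\in J)\Delta_J=\theta_{2k}-\theta_k .$$
The same inequality gives $|G_J|\lesssim r_J|\hat p_{J'}-\hat p_{J''}|^2$ when both empirical laws are in $\mathcal D$. In all cases $|G_J|\le r_J$.

Condition on $\mathcal J$ and on the counts $r_J$ of the $k$ cells. The $G_J$ are then independent. Each half of $J$ receives at least $cr_J$ observations, except with probability $O(e^{-cr_J})$. Lemma 4 shows that $G_J$ has conditional mean $r_J\Delta_J+O(r_Je^{-cr_J})$ and conditional second moment $O(r_J^2\rho^4+1)$. In particular, (10) has mean $\theta_{2k}-\theta_k$ up to a negligible term.

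Apart from negligible terms, the variance of $\sum_{J\in\mathcal J}G_J$ has three parts:

- The mean conditional variance is $O(M(r^2\rho^4+1))$.
- Given $\mathcal J$, the sum $\sum_{J\in\mathcal J}r_J\Delta_J$ consists of $b_k$ i.i.d. terms, and has variance $O(Mr\rho^4)$.
- Its conditional mean is a sum of $M$ numbers of size $O(r\rho^2)$ sampled without replacement, and has variance $O(Mr^2\rho^4)$.

Thus (10) has variance $O((\rho^4+r^{-2})/M)$. The windows are independent, and there are at least $n/(2b_k)$ of them. Therefore
$$\operatorname{Var}\hat\Delta_k\lesssim\frac{b_k\rho^4+k^2/b_k}{nM}\lesssim\frac{\Lambda^2k^{1-2s_\wedge}+k^2/n}{nM}\lesssim\frac{\Lambda^4\varepsilon^{-\kappa}}{nM}\le\frac1{n\Lambda^3},$$
where the third inequality uses (1) and $k\le k_*\lesssim\Lambda^2\varepsilon^{-1/\bar s}$. Minkowski's inequality over the $O(\Lambda)$ levels gives
$$\Big\|\sum_k\hat\Delta_k-(\theta_{k_*}-\theta_M)\Big\|\lesssim\varepsilon\Lambda^{-1/2}.$$

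*Coverage.* Lemma 3 gives $|\theta_{k_*}-\theta|\lesssim\varepsilon/\Lambda$. With (12), it follows that $T-\theta$ differs from $n^{-1}\sum_i\phi(Z_i)$ by $o(\varepsilon)$ in $L^2$, uniformly in $P$ and in the pilot. The function $\phi$ is uniformly bounded and $\sigma\ge\underline\sigma$. By the Berry–Esseen theorem, the conditional coverage is $2\Phi(\varepsilon\sqrt n/\sigma)-1+o(1)$. Finally, $\varepsilon\sqrt n/\sigma\to a$ uniformly in probability, which proves the first part of (3). $\square$

**Corollary 1 (the memory exponent).** Let $0<s_1,s_2\le1$, $\bar s>1/2$ and $1/2<\gamma<1$. The least memory permitting (3) is $\varepsilon^{-\kappa}$ bits, up to powers of $\log(1/\varepsilon)$. Polylogarithmic memory permits (3) if and only if $s_\wedge\ge1/2$. If $s_\wedge<1/2$, a family with polylogarithmic memory and uniformly correct limiting coverage has
$$\sup_{P\in\mathcal P}\mathbb E_PN/n_\varepsilon\ge\varepsilon^{-\kappa/2+o(1)}.$$

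**Proof.** The first two claims combine Theorems 1 and 2. For the last, take $\bar n=\max(\varepsilon^{-2},\sup_P\mathbb E_PN)$. If $s_\vee\le1/2$, then (6) gives $\bar n\ge\varepsilon^{-2-\kappa/2+o(1)}$. Otherwise (7) gives $\bar n\ge\varepsilon^{-2-\kappa+o(1)}$. $\square$

**Remark 2 (the stopping rule is cheap).** The pilot estimates the nonparametric variance with $O(\Lambda^2)$ bits, whatever the value of $\kappa$. For this model, that supplies the online information estimate requested in open problem (v) of [4]. The polynomial cost comes from the bias of the centre, which is a sum over strata of products of hazard and censoring fluctuations.

## 6. Examples

Keeping every stratum at the resolution required by Lemma 3 takes about $\varepsilon^{-1/\bar s}$ bits. Table 1 compares this with the optimum.

Table 1. Exponents of $1/\varepsilon$ in the memory used.

| $(s_1,s_2)$ | $(1,\frac12)$ | $(1,\frac14)$ | $(\frac25,\frac25)$ | $(\frac12,\frac14)$ | $(\frac13,\frac13)$ |
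|---|---|---|---|---|---|
| all strata, $1/\bar s$ | $2/3$ | $4/5$ | $5/4$ | $4/3$ | $3/2$ |
| optimum, $\kappa$ | $0$ | $2/5$ | $1/2$ | $2/3$ | $1$ |

As $\bar s\downarrow1/2$, the exponent $\kappa$ tends to $2$, the exponent of the sample size itself. If $s_2<1/2$, Theorem 1 forces polynomial memory for every finite $s_1$, so no finite smoothness of the hazards compensates for a rough censoring law. For Lipschitz hazards and a censoring law restricted only by positivity, (7) says that the product of memory and worst-case expected sample size is at least $\varepsilon^{-3}$, up to logarithms, whenever that sample size is at least $\varepsilon^{-2}$.

## 7. Discussion and open problems

Memory is counted in bits because a register of unlimited precision could encode the whole sample. The lower bound covers every recursion with a fixed number of registers of polylogarithmic length. It concerns uniform guarantees, while the limits in [4] are taken at a fixed law. We prove no pointwise impossibility result.

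**The parametric benchmark.** Our proofs use no theorem of [4], but one point there needs correction. For the linearized recursion with gain $c/n$, Fisher information $I$ and $cI>1/2$, the average has asymptotic variance $I^{-1}\cdot2cI/(2cI-1)$, which exceeds $I^{-1}$. At $cI=1$, for example, the $i$th score has asymptotic weight $I^{-1}\log(n/i)$, and $\int_0^1\log^2x\,dx=2$. The resulting coverage $2\Phi(1.96/\sqrt2)-1\approx0.83$ agrees with Table 1 of [4]. A more slowly decreasing gain removes this loss without extra memory; see [1, Ch. VIII].

**Open problems.** (i) Close the logarithmic gap. (ii) Extend Theorem 2 to exponents above 1 and to continuous lifetimes, where only the lower bound is proved here. (iii) Determine the memory needed when $s_1$ and $s_2$ are unknown. (iv) Find the corresponding exponent for a Cox model whose baseline hazard depends on a covariate.

## 8. Conclusion

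For grouped lifetimes with one covariate, under Assumptions 1–2 with $0<s_1,s_2\le1$, a uniformly consistent and efficient fixed-width interval at a level above $1/2$ costs $\varepsilon^{-\kappa}$ bits up to logarithms. With unrestricted memory, it is enough that the two smoothness exponents sum to more than $1/2$. With polylogarithmic memory, each must reach $1/2$ separately.

### Appendix: Proof notes

*Lemma 1(a).* Let $z=\mathbb E[V\mid S=s]$. Jensen's inequality gives $P(S=s)e^{\langle\lambda,z\rangle}\le e^{\tau|\lambda|^2/2}$. Taking $\lambda=z/\tau$ yields $|z|^2\le2\tau\log(1/P(S=s))$. Average over $s$, and use that $S$ has entropy at most $m\log2$.

*Lemma 1(b), first form.* Let $n^*$ be the largest cell count in $I$. The binomial moment generating function gives
$$\mathbb Ee^{n^*}\le ke^{2b/k},\qquad\text{so}\qquad \mathbb En^*\le\log k+2b/k. \tag{13}$$
Given the labels, Hoeffding's lemma shows that part (a) applies with $\tau=4n^*$. Jensen's inequality and (13) give the first bound. Conditional independence gives $\mathbb E\langle\lambda,V\rangle^2\le4\sum_i\mathbb E\lambda_{j_i}^2=4b/k$.

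*Lemma 1(b), second form.* When balls are thrown independently into bins, the empty-bin indicators are negatively associated [7]. In particular, if all $\lambda_j$ have the same sign, $\mathbb Ee^{\langle\lambda,V\rangle}\le\prod_j\mathbb Ee^{\lambda_jV_j}\le e^{|\lambda|^2/8}$. For general $\lambda$, split it into its positive and negative parts and apply Cauchy–Schwarz to get $e^{|\lambda|^2/4}$. Part (a) gives the first bound.

Replacing an observation in cell $j$ by one in cell $j'$ changes $\langle\lambda,V\rangle$ by at most $|\lambda_j|+|\lambda_{j'}|$. The Efron–Stein inequality therefore gives $\mathbb E\langle\lambda,V\rangle^2\le2b/k$.

*Lemma 4.* Given the history of the sample before period $t$, the number of failures in that period is binomial on the risk set, with probability $d_t/y_t$. Whenever the risk set is empty, replace the empirical factor by $1-d_t/y_t$. By successive conditioning, the modified product has mean exactly $\Psi(p)$. It equals $\Psi(\hat p)$ unless the last risk set is empty, which has probability at most $(1-\eta^K)^r$. The other two claims are Hoeffding's inequality and the fourth-moment bound for averages of bounded independent variables.
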